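# A Short Proof of the k-Sets Bound for Locality Sensitive Hashing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a random hash function on the $k$-subsets of an $n$-set never gives the same value to two disjoint sets. Chierichetti, Kumar, Panconesi, and Terolli proved that, for $k=o(\sqrt n)$, pairs of sets sharing exactly one element then collide with average probability at most $1/(2k-1)+O(k/n)$. They deduced that the Braun–Blanquet similarity has LSH distortion $2-o(1)$. Their proof relies on the Hilton–Milner theorem and on a greedy rearrangement of partitions. We give a short, self-contained proof that uses neither, and that holds for all $k\ge2$ and $n\ge 2k-1$. It counts collisions in a grid of sets in two ways. A small refinement shows that the error term is not tight when $k\to\infty$ and $k=o(\sqrt n)$.

**Key words.** locality sensitive hashing, distortion, MinHash, intersecting families

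**AMS subject classifications.** 68R05, 05D05

## 1. Introduction.

A locality sensitive hash (LSH) represents a similarity by a random function under which two objects collide with probability equal to their similarity. Many similarities in common use have no such representation. Chierichetti, Kumar, Panconesi, and Terolli [6] measured the failure by the *distortion*, the least factor within which a similarity can be approximated by one that has an LSH.

For set similarities, the usual approximation is MinHash [2, 3]. Under it, disjoint sets never collide, and two $k$-sets with one common element collide with probability $1/(2k-1)$. Lower bounds on distortion therefore lead to the following question: *can a hash that separates disjoint sets do noticeably better than MinHash on $k$-sets sharing one element?*

**The $k$-sets bound.** The main theorem of [6], Theorem 5.1 there, says that it cannot when $k=o(\sqrt n)$. The average collision probability $f$ of these pairs is at most $1/(2k-1)+O(k/n)$. This determines the asymptotic distortion of the Braun–Blanquet similarity, on which the other tests considered in [6] give no information.

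The original proof treats a hash function as a partition of all the $k$-sets into intersecting families. It discards the parts with no common element by means of the Hilton–Milner theorem [10], and it moves sets greedily among the remaining parts until a normal form is reached. It then counts pairs in the normal form and compares the resulting binomial coefficients asymptotically.

**Our approach.** We look only at a grid of sets $\{i\}\cup B_j$, where the $B_j$ are disjoint $(k-1)$-sets and the row index $i$ lies outside all of them. Let $w_i$ be, roughly, the frequency of the most common hash value in row $i$. After a random relabeling of the ground set, $f$ can be read off in two ways.

- Two sets in the same row share one element. Hence $f$ is at least the mean of $w_i^2$.
- A set $X$ of $k$ row indices shares one element with every set in those rows. The sets among these that collide with $X$ lie in one row or in one column. Hence $f$ is at most the mean of $\frac1k\max_{i\in X}w_i$, up to a small error.

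The inequality $2wu\le w^2+u^2$ compares the two means and gives $2f\le f+1/(2k-1)+O(k/n)$. This is the whole argument. It is written out in sections 4.1 and 4.2, uses no outside result, and does not need $k=o(\sqrt n)$.

We add two short complements, neither of which is needed for the main proof. Section 4.4 sharpens the error term. Section 5 simplifies the other substantial argument of [6], the upper bound for the cosine and $\ell_p$ dot product similarities, and extends it to the range $p\ge1$ conjectured there. Table 1 lists the bounds.

TABLE 1. *The bounds of [6] and of this paper. Here $n$ is the size of the ground set or the dimension.*

| Quantity | In [6] | Here |
|---|---|---|
| Error term in the $k$-sets bound | $O(k/n)$, for $k=o(\sqrt n)$ | $\min\left(\frac{12k}{n},\frac{12}{n}+\frac{128k^3}{n^2}\right)$, for $k\ge2$, $n\ge2k-1$ (Theorems 4.1, 4.4) |
| Braun–Blanquet, distortion lower bound | $2-O(n^{-1/3})$ | $2-O(n^{-2/5})$ (section 4.4) |
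| Dot product of distinct nonnegative vectors in the unit $\ell_p$ ball, distortion upper bound | $6n^{1-1/p}$, for $p\ge2$ | $2\lceil n^{1-1/p}\rceil-1$, for $p\ge1$ (Theorem 5.1) |

## 2. Related work.

MinHash is due to Broder [2] and Broder et al. [3], and the definition of LSH used here is Charikar's [4]. Distortion was introduced in [6], whose proof of the $k$-sets bound is the only earlier one we know. Chierichetti et al. [5] and Yang [14] have since studied distortion for similarities between permutations.

The closest other result is that of Bavarian et al. [1], who showed that MinHash is optimal for correlated sampling from two independent random sets. They order the elements by how often they are output, and we order the rows of the grid in the same spirit. In their problem each set must output one of its own elements. An LSH may use arbitrary values, and this is the difficulty that [6] meets with the Hilton–Milner theorem and that we meet with the grid.

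Several of our ingredients are classical. Averaging over random copies of a small configuration is the method of Katona's proof of the Erdős–Ko–Rado theorem [11]. The alternative between a row and a column parallels the two extremal cases in Hilton's theorem on cross-intersecting families [9]. Lemma 4.2 is an uncentered, finite form of the bound of Gumbel [7] and Hartley and David [8] on the expected maximum of a sample.

Section 5 rounds each vector to a set by Madow's systematic sampling [12] and then applies MinHash. Private randomness for each vector is already used in [6]. Sunkara et al. [13] discuss independent rounding followed by MinHash, and they construct a related scheme in which distinct vectors $x,y\in[0,1]^n$ collide with probability $x\cdot y/(\|x\|_1+\|y\|_1-x\cdot y)$.

## 3. Preliminaries.

We write $[n]=\{1,\dots,n\}$, and $\mathcal U_{n,k}$ for the family of $k$-subsets of $[n]$. A *similarity* on a finite universe $\mathcal U$ is a symmetric map $S:\mathcal U\times\mathcal U\to[0,1]$ that equals $1$ on the diagonal.

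**Definition 3.1** (LSH [4]). *An* LSH *for $S$ is a random function $h$ on $\mathcal U$ with $\Pr[h(X)=h(Y)]=S(X,Y)$ for all $X,Y\in\mathcal U$. If one exists, $S$ is called* LSHable.

We say that $X$ and $Y$ *collide* when $h(X)=h(Y)$.

**Definition 3.2** (distortion [6]). *The quantity $\mathsf{distortion}(S)$ is the least $\delta\ge1$ such that $S/\delta\le S'\le S$ for some LSHable similarity $S'$ on $\mathcal U$.*

**MinHash.** Order $[n]$ uniformly at random, map each nonempty set to its first element, and give $\varnothing$ a value of its own. Two sets, not both empty, collide exactly when the first element of their union lies in their intersection. So this is an LSH for the Jaccard similarity $|X\cap Y|/|X\cup Y|$. We need it only for upper bounds on distortion.

## 4. The k-sets method.

The following statement contains [6, Theorem 5.1]. Its conditions on $k$ and $n$ say only that the average is taken over a nonempty set of pairs.

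**Theorem 4.1.** *Let $k\ge2$ and $n\ge2k-1$. Let $S$ be an LSHable similarity on $\mathcal U_{n,k}$ that vanishes on pairs of disjoint sets. Then*

$$
f(S):=\operatorname*{avg}_{\substack{X,Y\in\mathcal U_{n,k}\\ |X\cap Y|=1}}S(X,Y)\ \le\ \frac1{2k-1}+\frac{12k}{n}.
$$

We first prove an inequality about real numbers (section 4.1) and then the theorem (section 4.2). After that we derive the distortion of Braun–Blanquet (section 4.3) and return to the error term (section 4.4).

### 4.1. The maximum of a sample.

**Lemma 4.2.** *For $N\ge k\ge2$ and $w_1,\dots,w_N\ge0$,*

$$
\frac2k\operatorname*{avg}_{X\in\mathcal U_{N,k}}\ \max_{i\in X}w_i\ \le\ \frac1N\sum_{i=1}^Nw_i^2+\frac1{2k-1}+\frac1N .
$$

*Proof.* By symmetry we may assume $w_1\le\dots\le w_N$. Put $u_i=(i/N)^{k-1}$. The fraction of the sets $X$ whose largest element is $i$ is zero if $i<k$, and otherwise it is

$$
\frac{\binom{i-1}{k-1}}{\binom Nk}=\frac kN\prod_{t=1}^{k-1}\frac{i-t}{N-t}\le\frac kN\,u_i .
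$$

Therefore

$$
\frac2k\operatorname*{avg}_{X}\ \max_{i\in X}w_i\le\frac1N\sum_{i=1}^N2w_iu_i. \tag{4.1}
$$

Now use $2w_iu_i\le w_i^2+u_i^2$ together with

$$
\frac1N\sum_{i=1}^Nu_i^2\le\int_0^1t^{2k-2}\,dt+\frac{u_N^2}{N}=\frac1{2k-1}+\frac1N. \tag{4.2}
$$

This proves the lemma. □

### 4.2. Proof of Theorem 4.1.

Write $f=f(S)$. Let $g$ be an LSH for $S$, let $\sigma$ be an independent uniformly random permutation of $[n]$, and set $h(X)=g(\sigma(X))$. With probability one, no two disjoint sets collide under $h$. Also, $\sigma$ sends any fixed pair of $k$-sets sharing one element to a uniformly random such pair. Hence

$$
\Pr[h(X)=h(Y)]=f\qquad\text{whenever }|X\cap Y|=1. \tag{4.3}
$$

Let $m=\lfloor n/(2k-1)\rfloor$ and $N=km$. Since $N+m(k-1)\le n$, we can fix pairwise disjoint $(k-1)$-sets $B_1,\dots,B_m\subseteq[n]\setminus[N]$. For $i\in[N]$ and $j\in[m]$, call the $k$-set $\{i\}\cup B_j$ the *cell* in row $i$ and column $j$. Cells that differ in both row and column are disjoint, so they do not collide.

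Let $r_i$ be the largest number of cells in row $i$ that have a common hash value, and put $w_i=(r_i-1)/m\ge0$. These are random variables determined by $h$.

*First count.* Row $i$ has $m(m-1)$ ordered pairs of distinct cells, and each pair has intersection $\{i\}$. At least $r_i(r_i-1)\ge m^2w_i^2$ of these pairs collide. By (4.3), $m^2\,\mathbf E[w_i^2]\le m(m-1)f$, and so

$$
\mathbf E[w_i^2]\le f. \tag{4.4}
$$

*Second count.* Let $X\in\mathcal U_{N,k}$. Each of the $km$ cells in the rows $i\in X$ meets $X$ in exactly one element. Let $c(X)$ be the number of them that collide with $X$. By (4.3), $\mathbf E[c(X)]=kmf$.

The cells counted by $c(X)$ collide with one another. If no two of them share a row, there are at most $k$ of them. If two of them share a row, then all of them lie in that row, because a cell outside it cannot share a column with both. Thus

$$
c(X)\le\max\Big(k,\ \max_{i\in X}r_i\Big)\le k+m\max_{i\in X}w_i. \tag{4.5}
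$$

*Comparison.* Multiply (4.5) by $2/(km)$, average over $X$, and take expectations. Lemma 4.2, applied to each outcome of $h$, and (4.4) give

$$
2f\ \le\ \frac2m+\mathbf E\Big[\frac2k\operatorname*{avg}_X\ \max_{i\in X}w_i\Big]\ \le\ \frac2m+f+\frac1{2k-1}+\frac1N .
$$

Hence $f\le1/(2k-1)+3/m$. Finally, $m\ge n/(4k)$, since $\lfloor t\rfloor\ge t/2$ for $t\ge1$. □

### 4.3. The distortion of Braun–Blanquet.

The Braun–Blanquet similarity of $X,Y\subseteq[n]$ is

$$
\mathrm{BB}(X,Y)=\frac{|X\cap Y|}{\max(|X|,|Y|)},
$$

with $\mathrm{BB}(\varnothing,\varnothing)=1$. The next result is [6, Theorem 5.8], and we deduce it from the $k$-sets bound as is done there.

**Theorem 4.3.** *On a ground set of size $n$,*

$$
2-O(n^{-1/3})\le\mathsf{distortion}(\mathrm{BB})\le2-\frac1n.
$$

*Proof.* Let $S$ be LSHable with $\mathrm{BB}/\delta\le S\le\mathrm{BB}$. Its restriction to $\mathcal U_{n,k}$ is LSHable, vanishes on disjoint pairs, and is at least $1/(k\delta)$ on pairs sharing one element. By Theorem 4.1,

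$$
\frac1\delta\le\frac k{2k-1}+\frac{12k^2}n=\frac12+\frac1{4k-2}+\frac{12k^2}n .
$$

Taking $k=\lfloor n^{1/3}\rfloor$, for $n\ge8$, gives the lower bound.

For the upper bound we use MinHash. The Jaccard and Braun–Blanquet similarities agree on disjoint pairs. If $X$ and $Y$ intersect and $M=\max(|X|,|Y|)$, then $M\le|X\cup Y|\le2M-1\le(2-1/n)M$. □

### 4.4. Tightness of Theorem 4.1.

Section 5.4 of [6] leaves open whether the error term $O(k/n)$ is tight. In our proof it arises from replacing a maximum by a sum in (4.5). Keeping the maximum gives the following bound.

**Theorem 4.4.** *Under the hypotheses of Theorem 4.1,*

$$
f(S)\le\frac1{2k-1}+\frac{12}n+\frac{128k^3}{n^2}.
$$

*Proof.* We keep the notation of sections 4.1 and 4.2. Put $a=k/m$ and $v_i=\max(w_i,a)$. The first inequality in (4.5) gives $c(X)\le1+m\max_{i\in X}v_i$.

Fix an outcome of $h$ and renumber the rows so that the $w_i$, and hence the $v_i$, are nondecreasing. If $v_i=w_i$ or $u_i>2a$, then $2v_iu_i\le w_i^2+u_i^2$. In the remaining case, $u_i\le2a$ and $2v_iu_i=2au_i$. So (4.1), applied to the $v_i$, yields

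$$
\frac2{km}\operatorname*{avg}_Xc(X)\le\frac2N+\frac1N\sum_{i=1}^N(w_i^2+u_i^2)+\frac{2a}N\sum_{i:\,u_i\le2a}u_i .
$$

If the last sum is nonempty and $s$ is its largest index, then

$$
\frac1N\sum_{i=1}^su_i\le\int_0^{s/N}t^{k-1}\,dt+\frac{u_s}N\le\frac{2u_s}k\le\frac{4a}k .
$$

The sum $\sum_iw_i^2$ does not depend on the numbering of the rows. Taking expectations and using (4.2) and (4.4), we obtain

$$
2f\le f+\frac1{2k-1}+\frac3N+\frac{8a^2}k .
$$

It remains to substitute $N=km\ge n/4$ and $a\le4k^2/n$. □

When $k\to\infty$ and $k=o(\sqrt n)$, this error is $o(k/n)$, so the earlier term is not tight in that range. For bounded $k$ the two errors have the same order.

Using Theorem 4.4 in the proof of Theorem 4.3 gives $1/\delta\le1/2+O(1/k+k/n+k^4/n^2)$. The choice $k=\lfloor n^{2/5}\rfloor$ then shows that $\mathsf{distortion}(\mathrm{BB})\ge2-O(n^{-2/5})$.

## 5. Cosine and dot product similarities.

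Let $p\ge1$, and let $F$ be a finite set of nonnegative vectors in $\mathbf R^n$ of $\ell_p$ norm at most $1$. Define $\mathrm{DOT}_F(x,y)=x\cdot y$ for $x,y\in F$. As in [6], values above $1$ are allowed. Since $x\cdot x$ need not equal $1$, the inequalities of Definition 3.2 are imposed only for $x\ne y$, which is the case treated in the proof of [6, Theorem 4.3]. For unit vectors and $p=2$ we obtain the cosine similarity, and neither convention is needed.

The next theorem contains Theorems 4.3 and 4.4 of [6] and proves Conjecture 4.5 of that paper. The lower bound is their center argument, included for completeness.

**Theorem 5.1.** *Let $p\ge1$ and $n\ge2$, and measure distortion on pairs of distinct vectors. Every $F$ as above satisfies*

$$
\mathsf{distortion}(\mathrm{DOT}_F)\le2\lceil n^{1-1/p}\rceil-1,
$$

*and some $F$ consisting of unit vectors satisfies $\mathsf{distortion}(\mathrm{DOT}_F)\ge n^{1-1/p}$.*

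*Proof.* Let $K=\lceil n^{1-1/p}\rceil$. By Hölder's inequality, each $x\in F$ has $\sum_ix_i\le K$. We can therefore place disjoint half-open intervals of lengths $x_1,\dots,x_n$ inside $[0,K)$. Independently for each $x$, draw $\theta_x$ uniformly from $[0,1)$, and let $R_x$ be the set of indices whose intervals meet $\theta_x+\mathbf Z$.

Then $|R_x|\le K$, and $\Pr[i\in R_x]=x_i$ because $x_i\le1$. By independence, $\mathbf E|R_x\cap R_y|=x\cdot y$ for $x\ne y$.

Apply one independent MinHash function to all the nonempty sets $R_x$. If $R_x$ is empty, give $x$ a value used by no other vector. Conditioned on the sets, distinct vectors $x,y$ cannot collide if $R_x\cap R_y=\varnothing$. Otherwise they collide with probability $|R_x\cap R_y|/|R_x\cup R_y|$, and the denominator lies between $1$ and $2K-1$. Taking expectations,

$$
\frac{x\cdot y}{2K-1}\le\Pr[h(x)=h(y)]\le x\cdot y .
$$

For the lower bound, let $F$ consist of the standard basis vectors $e_1,\dots,e_n$ and $y=n^{-1/p}(1,\dots,1)$. Under a hash of distortion $\delta$, no two of the $e_i$ collide, so at most one of the $n$ events $h(y)=h(e_i)$ occurs. Each has probability at least $n^{-1/p}/\delta$. Hence $\delta\ge n^{1-1/p}$. □

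## 6. Conclusions.

The $k$-sets bound follows from two counts of collisions in one grid. The only fact about intersecting families that it requires is that pairwise intersecting cells lie in a single row or a single column.

We have not determined the true order of the error term, and for fixed $k$ we do not improve on $O(1/n)$. The rate at which the distortion of Braun–Blanquet approaches $2$ also remains open: by section 4, the gap lies between $1/n$ and $O(n^{-2/5})$.
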